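\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}

\title{The Price of Model Misspecification in Two-Sample Tolerance Testing for Sparse Regressions with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

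\begin{abstract}
Two regression functions are often compared by testing whether their squared $L_2$-distance exceeds a tolerance $\Delta$, with the distance estimated from working models. We determine the cost of making such a test valid when the models are wrong. Each sample has size $n$, and the $p$ covariates are Gaussian with unknown means and covariances that may differ between samples. Under bounded sparse eigenvalues and fourth moments, the level must hold for all regression functions of at most $s$ variables, with no smoothness assumed. Power is measured at sparse linear models with sub-Gaussian errors whose covariate shift on any $4s$ coordinates is at most $\tau$. For $\Delta\le1$, $s\ge3$, large $p\ge s^{2+\beta}$ with $\beta>0$ fixed, and $\tau$ and $(s^2+s\log p)/n$ below a constant, the optimal separation is of order
\[
\frac{s\log p}{n}+\sqrt{\frac{\Delta}{n}}\Big\{1+\Big(\tau+\frac{s}{\sqrt n}\Big)\sqrt{s\log p}\Big\}.
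\]
One test attains it without knowing $\tau$. Misspecification thus costs nothing in rate at $\Delta=0$. At a fixed $\Delta>0$, the root-$n$ rate requires $s^3\log p=O(n)$, even if the two covariate laws happen to coincide. For fixed positive $\Delta$ and $\tau$, the separation cannot vanish once $s\ge n^{1/2+\beta}$, and for fixed $s$, making it vanish is computationally at least as hard as detecting sparse noisy parities.
\end{abstract}

\section{Introduction}

Before data from two populations are pooled, one would like to know whether the response depends on the covariates in nearly the same way in both. A standard formulation compares the squared $L_2$-distance $d$ between the two regression functions with a tolerance $\Delta$; see Munk and Dette (1998) and Dette et al.\ (2018). The question is prominent in high-dimensional transfer learning, where a source sample helps only if it is close to the target (Li et al., 2022; Tian and Feng, 2023).

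In high dimensions, $d$ is estimated through sparse working models. If these are misspecified, their best-fitting coefficients depend on the covariate law (Buja et al., 2019), so two identical regression functions can produce different fits. Peng et al.\ (2026) drew attention to this difficulty for tolerance testing. They allow the true regression functions to be sparse but to lie outside the working models, and they combine a root-$n$ test for the fitted discrepancy with a model check in each sample. Their null hypothesis includes correct specification. This leaves open how well one can test the distance between the \emph{true} regression functions, and whether a model check can make a root-$n$ comparison trustworthy.

Earlier work treats parts of this problem. Kania et al.\ (2025) study the price of tolerance in sequence, white noise and density models. In correctly specified sparse linear models, the detection rate is $s\log p/n$ (Ingster et al., 2010; Verzelen, 2012), and quadratic functionals admit root-$n$ estimation when $s\log p\ll\sqrt n$ (Guo et al., 2019; Cai and Guo, 2020). Rakshit et al.\ (2021) implement a debiased two-sample distance. Under misspecification, B\"uhlmann and van de Geer (2015) and Liang and Tan (2025) give inference for best-fitting coefficients, which do not determine $d$.

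When the regression function is unrestricted, some model for the covariates is indispensable (Robins and Ritov, 1997; Shah and Peters, 2020). Wang and Shah (2024) allow a general outcome regression, but assume a sparse propensity model and overlap of the full covariate laws. Such overlap is restrictive in high dimensions (D'Amour et al., 2021). We instead assume Gaussian covariates, and allow a shift that affects every coordinate and makes the two laws nearly singular.

We make three contributions. First, we construct a lower confidence bound for $d$ that is valid for arbitrary functions of $s$ variables and for shifts of any size. It requires bounded sparse eigenvalues, bounded fourth moments and $s^2+s\log p\le cn$. Second, we show that the resulting test has the optimal separation rate against sparse linear alternatives, for every $\Delta\in[0,1]$, when $p\ge s^{2+\beta}$ and the shift on small sets of coordinates is below a constant. Two terms of this rate arise only when tolerance and misspecification are present together. One of them restricts the root-$n$ rate to $s\lesssim(n/\log p)^{1/3}$, and no model check can remove it. Third, for fixed positive tolerance and shift, we prove that the separation no longer vanishes when $s\ge n^{1/2+\beta}$, and we give a reduction from sparse noisy parity. To our knowledge, these are the first minimax rates for this problem.

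Section 2 defines the testing problem, Section 3 constructs the test, and Section 4 establishes its optimality. Section 5 draws the consequences for transfer learning, and Section 6 discusses the restrictions. The proofs form the supplementary material at the end.

\medskip
\noindent{\bf Notation.} Matrices are set in bold capitals, with Frobenius norm $\|\bA\|$ and operator norm $\|\bA\|_\op$. We write $\|v\|_0$ for the number of nonzero entries of $v$, and $v_S$ for its restriction to $S$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, depend only on the fixed quantities $\alpha,\beta,\kappa,g$ below and may change from line to line. We take $p\ge3$ and put
\[
\epsilon=\sqrt{s\log p/n},\qquad \delta=\epsilon+s/\sqrt n .
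\]

\section{Problem Setup and Preliminary Definitions}

For $l=0,1$ we observe $n$ independent copies of $(X^{(l)},Y^{(l)})\in\mathbb R^p\times\mathbb R$, and the two samples are independent. Let $P$ denote the pair of laws, $\E_l$ expectation in population $l$, $F_l$ the law of $X^{(l)}$, and $m_l(x)=\E_l(Y\mid X=x)$. The discrepancy is
\[
d=\int (m_1-m_0)^2\,dF,\qquad F=(F_0+F_1)/2 .
\]
This is the pooled distance of Peng et al.\ (2026), evaluated at the true regression functions.

For $S\subset\{1,\dots,p\}$, let $\tilde x_S=(1,x_S^\top)^\top$, and call $\bM_{l,S}=\E_l(\tilde X_S\tilde X_S^\top)$ the moment matrix of $X^{(l)}_S$. Fix $\kappa\ge10$ and $\alpha\in(0,1/3]$.

\begin{condition}\label{C1}
For $l=0,1$:
{\rm(i)} $F_l$ is Gaussian, and the eigenvalues of $\bM_{l,S}$ lie in $[1/\kappa,\kappa]$ whenever $|S|\le4s$;
{\rm(ii)} $m_l$ is a measurable function of at most $s$ coordinates;
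{\rm(iii)} $\E_l Y^4\le\kappa^4$.
\end{condition}

Let $\mathcal P$ be the class defined by Condition~\ref{C1}. The active coordinates, the means and the covariances are all unknown. We measure the covariate shift by
\[
\tau(P)=\max_{|S|\le4s}\|\bM_{1,S}-\bM_{0,S}\| .
\]
For example, shifting every coordinate of $\mathcal N(0,\bI)$ by $c/\sqrt s$ gives $\tau(P)$ of order $c$, although the two laws become singular as $p/s\to\infty$.

\begin{condition}\label{C2}
$\tau(P)\le\tau$, and for $l=0,1$ we have $m_l(x)=x^\top\theta_l$ with $\|\theta_l\|_0\le s$, $\|\theta_l\|_2\le\kappa$ and $\|Y^{(l)}-m_l(X^{(l)})\|_{\psi_2}\le\kappa$.
\end{condition}

Let $\mathcal L(\tau)$ be the subclass of $\mathcal P$ satisfying Condition~\ref{C2}. The hypotheses are
\begin{equation}\label{hyp}
H_0:\ P\in\mathcal P,\ d\le\Delta,\qquad\text{versus}\qquad H_1(\rho):\ P\in\mathcal L(\tau),\ d\ge\Delta+\rho .
\end{equation}
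A test is \emph{honest} if its rejection probability is at most $\alpha$ throughout $H_0$. The optimal separation $\rho^*(\Delta,\tau)$ is the infimum of those $\rho$ for which some honest test has power at least $1-\alpha$ throughout $H_1(\rho)$. Thus the level must hold whether or not the working model is right, and power is assessed where it is right.

\begin{remark}\label{rem}
Condition~\ref{C1}(i) cannot simply be dropped. Fix $\Delta,b\in(0,1]$ and $s\ge2$. If $H_0$ also admits non-Gaussian laws with $|dF_1/dF_0-1|\le b$, then $\rho^*(\Delta,0)\ge\Delta b^2/16$ for every $n$. This is a version of the arguments of Robins and Ritov (1997) and Shah and Peters (2020); a proof is in Section S4.
\end{remark}

\section{Similarity Testing under Misspecification}

\subsection{Discrepancy estimation}

For any function $\psi$ with $0<\|\psi\|_{L_2(F)}<\infty$, the Cauchy--Schwarz inequality gives
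\begin{equation}\label{Lam}
\sqrt d\ \ge\ \Lambda:=\frac{\int\psi\,(m_1-m_0)\,dF}{\|\psi\|_{L_2(F)}} .
\end{equation}
We use the working models to choose $\psi$, and then estimate $\Lambda$ without relying on them. This requires integrating the residuals of each sample against the other covariate law. The full density ratio is useless for this purpose, but the ratio of the marginals on the active set suffices. Since that set is unknown, we take the smallest estimate over all candidates, following the intersection--union principle (Berger, 1982).

Let $g$ be a known inverse link with a continuous, positive and bounded derivative; linear and logistic models are included. Split each sample into three parts of size $\lfloor n/3\rfloor$.

\emph{Step 1.} From the first parts, compute any estimators $\hat\theta_l$ with $\|\hat\theta_l\|_0\le s$ and $\|\hat\theta_l\|_2\le\kappa$. Put
\[
\hat g_l(x)=g(x^\top\hat\theta_l),\qquad \hat t=\|\hat\theta_1-\hat\theta_0\|_2,\qquad \psi=(\hat g_1-\hat g_0)/\hat t .
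\]
Let $\mathcal S$ be the family of sets of size at most $4s$ that contain the supports of both estimators.

\emph{Step 2.} From the second parts, compute the sample moment matrices $\hat\bM_{l,S}$. Let $\hat f_{l,S}$ be the Gaussian density with moment matrix $\hat\bM_{l,S}$, and put
\[
\hat r_{l,S}=\hat f_{1-l,S}/\hat f_{l,S},\qquad \hat\tau=\delta+\max_{|S|\le4s}\|\hat\bM_{1,S}-\hat\bM_{0,S}\| .
\]

\emph{Step 3.} On the third part of sample $l$, let $\hat\gamma_l$ be the average of $W=\psi(X)\{Y-\hat g_l(X)\}$. Let $\hat a_{l,S}$ and $\hat b_{l,S}$ be the median-of-means estimators, with $\lceil C_1s\log p\rceil$ blocks, of the means of $\{\hat r_{l,S}(X_S)-1\}W$ and $\hat r_{l,S}(X_S)-1$. Clip $\hat b_{l,S}$ to $[-1/2,1/2]$. Let $\hat v^2$ be the average of $\psi^2(X)$ over both third parts, and put
\[
\hat\Gamma_{l,S}=\frac12\Big(\hat\gamma_l+\frac{\hat\gamma_l+\hat a_{l,S}}{1+\hat b_{l,S}}\Big),\qquad
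\hat\Lambda_S=\hat t\,\hat v+\frac{\hat\Gamma_{1,S}-\hat\Gamma_{0,S}}{\hat v}.
\]

\subsection{Test construction and validity}

The lower confidence bound is
\begin{equation}\label{lcb}
\hat d^-=\Big\{\min_{S\in\mathcal S}\hat\Lambda_S-C_2\big(n^{-1/2}+\hat\tau\epsilon\big)\Big\}_+^2 .
\end{equation}
We set $\hat d^-=0$ if $\hat\tau>c_0/2$, or if some quantity above is undefined. The constants $c_0,C_1,C_2$ depend only on $\alpha,\kappa,g$ and are fixed in the proof. The test rejects $H_0$ when $\hat d^->\Delta$.

\begin{theorem}\label{T1}
There are constants $c,C$ such that the following holds when $s^2+s\log p\le cn$.

{\rm(i)} For every $P\in\mathcal P$, we have $\hat d^-\le d$ with probability at least $1-\alpha/2$. In particular, the test is honest for every $\Delta\ge0$.

{\rm(ii)} Let $e=\sum_{l=0}^1\|\hat g_l-m_l\|_{L_2(F)}$. For every $P\in\mathcal P$ with $\tau(P)\le c$, with probability at least $1-\alpha/2$,
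\[
\hat d^-\ \ge\ d-4e^2-C\sqrt d\,\big[n^{-1/2}+\{\tau(P)+\delta\}(\epsilon+e)\big].
\]
\end{theorem}

Part (ii) also covers misspecified alternatives, through the approximation error contained in $e$.

The main obstacle is that $\hat r_{l,S}$ involves about $s^2$ estimated parameters. Its $L_2$-error is of order $s/\sqrt n$, which need not tend to zero, and a second-order Taylor bound leaves a remainder $s^2/n$. Both are too large. Lemma~\ref{L2} shows that, against any \emph{fixed} square-integrable function, the normalized weights err by only $n^{-1/2}+s^{3/2}/n$.

\section{Optimal Separation under Misspecification}

\subsection{The minimax rate}

\begin{theorem}\label{T2}
Fix $\beta>0$. There are constants $c$ and $p_0$ such that, if
\[
s\ge3,\qquad p\ge\max(p_0,s^{2+\beta}),\qquad s^2+s\log p\le cn,\qquad 0\le\tau\le c,\qquad 0\le\Delta\le1,
\]
then
\begin{equation}\label{rate}
\rho^*(\Delta,\tau)\ \asymp\ \frac{s\log p}{n}+\sqrt{\frac\Delta n}+\tau\sqrt{\frac{\Delta s\log p}{n}}+\frac{\sqrt{\Delta s^3\log p}}{n}.
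\end{equation}
The rate is attained, without knowledge of $\tau$, by the test of Section 3 with the identity link and with $\hat\theta_l$ the least squares estimator over $\{\|\theta\|_0\le s,\ \|\theta\|_2\le\kappa\}$.
\end{theorem}

The first two terms are already present in correctly specified linear models. The third arises because a small nonlinearity on an unknown set of coordinates can align with a visible covariate shift. The fourth arises because an undetectable change in correlations can align with undetectable omitted interactions. Each of these two perturbations has about $s^2$ free coefficients, and together they bias the fitted slope.

\begin{corollary}\label{Cor1}
Under the conditions of Theorem~\ref{T2}, $\rho^*(0,\tau)\asymp s\log p/n$. For fixed $\Delta\in(0,1]$, we have $\rho^*(\Delta,\tau)=O(n^{-1/2})$ if and only if
\[
s\log p=O(\sqrt n),\qquad s^3\log p=O(n),\qquad \tau^2s\log p=O(1).
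\]
\end{corollary}

The condition $s^3\log p=O(n)$ remains when $\tau=0$. In that case the covariate laws coincide under the alternative, but the data cannot confirm this accurately enough.

\subsection{Limits on sparsity and computation}

By Theorem~\ref{T2}, the separation can vanish for $s$ as large as a multiple of $\sqrt n$. The exponent $1/2$ cannot be increased.

\begin{theorem}\label{T3}
Fix $\Delta,\tau\in(0,1]$ and $\beta>0$. If $n^{1/2+\beta}\le s\le p$, then
\[
\liminf_{n\to\infty}\rho^*(\Delta,\tau)>0 .
\]
\end{theorem}

In correctly specified linear models, by contrast, $d$ can be estimated consistently whenever $s\log p=o(n)$.

The bound (\ref{lcb}) searches over $p^{O(s)}$ sets. To assess whether this is avoidable, consider the \emph{sparse noisy parity problem}. One observes $n$ independent pairs $(\sigma,y)$, with $\sigma$ uniform on $\{\pm1\}^{p-1}$ and $y\in\{\pm1\}$. The task is to distinguish $\E(y\mid\sigma)=0$ from $\E(y\mid\sigma)=\frac12\prod_{j\in T}\sigma_j$, where $T$ is an unknown set of size $s-1$.

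\begin{proposition}\label{P1}
Fix $s\ge2$ and $\Delta,\tau\in(0,1]$. There is $\rho_0>0$, depending only on $(s,\Delta,\tau)$, with the following property for all $n$ and $p\ge s$. Any honest test with power at least $1-\alpha$ on $H_1(\rho_0)$ solves the sparse noisy parity problem with both error probabilities at most $\alpha$, after $O(np)$ arithmetic operations and random draws.
\end{proposition}

The parity problem is conjectured to require time $p^{\Omega(s)}$; see Blum et al.\ (1994) and Valiant (2015) for lower bounds in a restricted model and for algorithms. Under this conjecture, with $n$ polynomial in $p$, no honest test whose running time has a degree independent of $s$ achieves vanishing separation for every fixed $s$. Proposition~\ref{P1} itself is unconditional.

\section{Application to Transfer Learning}

Let population $0$ be the target and population $1$ the source. Suppose that the fitted discrepancy significantly exceeds $\Delta$ and that both working models pass their specification checks. It is tempting to conclude that the source really differs from the target by more than $\Delta$. The next result shows that this conclusion can fail, whichever checks are used.

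\begin{corollary}\label{Cor2}
Fix $\Delta\in(0,1]$ and assume the conditions of Theorem~\ref{T2}. Suppose that $s\log p=o(n)$ and $(\tau+s/\sqrt n)^2s\log p\to\infty$. Then there are $P_n\in\mathcal L(\tau)$, with $m_0=0$, $m_1(x)=t_nx_1$, standard normal errors and $\sqrt n\{d(P_n)-\Delta\}\to\infty$, such that every sequence of events $A_n$ satisfies
\[
\sup_{P\in\mathcal P:\ d\le\Delta}\PP_P(A_n)\ \ge\ \PP_{P_n}(A_n)-o(1).
\]
\end{corollary}

Take $A_n$ to be the event that the discrepancy is significant and the checks are passed. A root-$n$ procedure whose checks are asymptotically inactive under correct models has $\PP_{P_n}(A_n)\to1$. It therefore gives the same verdict, with probability tending to one, for some sparse regressions that are within tolerance. The only nonzero coefficient of $P_n$ is bounded away from zero, so a minimum signal condition on the alternative does not help.

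This does not contradict Peng et al.\ (2026), whose joint null excludes misspecified models. It limits how a rejection can be attributed to its cause. By Theorem~\ref{T1}(i), the bound $\hat d^-$ does support such an attribution, simultaneously for all tolerances below it.

\section{Discussion}

Several restrictions remain. First, the test uses $s$ and $\kappa$, and its constants are not optimized. Our results concern rates, and we make no claim about exact asymptotic size or numerical performance. Second, validity holds for every shift allowed by Condition~\ref{C1}, but power is established only when $\tau(P)$ is below a constant. Third, we have not determined the rate for $s\gg\sqrt n$ with $\tau\to0$, for $p\le s^2$, or for very unequal sample sizes. Finally, it would be useful to identify other covariate families for which an analogue of Lemma~\ref{L2} holds.

\section*{Supplementary Material}

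\subsection*{S1. Estimated Gaussian density ratios}

A Gaussian density with moment matrix $\bM$ equals $(\det\bM)^{-1/2}\exp(-\tilde x^\top\bM^{-1}\tilde x/2)$, up to a factor depending only on the dimension. If $\|\bM\|_\op\le C$, then $\tilde X$ is the image of $(1,Z^\top)^\top$, with $Z$ standard normal, under a matrix of bounded operator norm. The Hanson--Wright inequality therefore gives, for symmetric $\bH$,
\begin{equation}\label{HW}
\|\tilde X^\top\bH\tilde X-\tr(\bH\bM)\|_{\psi_1}\le C\|\bH\| .
\end{equation}
This inequality, Bernstein's inequality and the net arguments below are in Vershynin (2018).

\begin{lemma}\label{L1}
Let $f,f',f''$ be Gaussian densities whose moment matrices $\bM,\bM',\bM''$ have eigenvalues in $[1/(2\kappa),2\kappa]$. There is $c_0>0$ such that, if $u=\|\bM'-\bM\|\le c_0$ and $\|\bM''-\bM\|\le1$, then $\|f'/f-1\|_{L_8(f'')}\le Cu$.
\end{lemma}

\begin{proof}
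The function $\ell=\log(f'/f)$ is a constant plus $\tilde x^\top\bH\tilde x$, where $\bH=(\bM^{-1}-\bM'^{-1})/2$ and $\|\bH\|\le Cu$. Its mean under $f$ is
\[
-\tfrac12\{\tr(\bM'^{-1}\bM-\bI)-\log\det(\bM'^{-1}\bM)\}=O(u^2).
\]
Its mean under $f''$ differs from this by $\tr\{\bH(\bM''-\bM)\}=O(u)$. By (\ref{HW}), $\|\ell\|_{\psi_1}\le Cu$ under $f''$. Now use $|e^\ell-1|\le|\ell|e^{|\ell|}$ and take $c_0$ small.
\end{proof}

\begin{lemma}\label{L2}
Assume Condition~\ref{C1}(i) and $s^2\le cn$. Fix $l\in\{0,1\}$, a set $S$ with $|S|\le4s$, and a function $h\in L_2(F_{1-l})$ of $x_S$. With probability at least $1-\alpha/16$,
\[
\left|\frac{\int\hat r_{l,S}\,h\,dF_l}{\int\hat r_{l,S}\,dF_l}-\int h\,dF_{1-l}\right|\le C\eta\,\|h\|_{L_2(F_{1-l})},\qquad \eta=\frac1{\sqrt n}+\frac{s^{3/2}}n .
\]
\end{lemma}

\begin{proof}
Take $l=0$, drop the index $S$, and assume $\|h\|_{L_2(F_1)}=1$. The ratio $\hat r$ is equivariant under affine maps, so we may assume that $F_1$ is standard normal. The eigenvalues of $\bM_0$ then lie in $[\kappa^{-2},\kappa^2]$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(F_1)$.

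\emph{The reweighted law.} Let $\bD_j=\hat\bM_j-\bM_j$, and let $\mathcal A$ be the event that $\|\bD_j\|_\op\le C\sqrt{s/n}$ for $j=0,1$. By (\ref{HW}) for rank-one $\bH$ and a net argument, $\PP(\mathcal A)\ge1-\alpha/32$ for a suitable $C$. On $\mathcal A$, the measure $\hat r\,dF_0$ is proportional to $\exp(\tilde x^\top\bQ\tilde x/2)\,dF_1$, where
\[
\bQ=(\hat\bM_0^{-1}-\bM_0^{-1})-(\hat\bM_1^{-1}-\bM_1^{-1}).
\]
Let $\bQ_{xx}$ be the lower right block of $\bQ$, and let $q$ be its first column without the top entry. After normalization, this measure is $\mathcal N(\mu,\bI+\bB)$ with
\[
\bB=(\bI-\bQ_{xx})^{-1}-\bI,\qquad \mu=(\bI+\bB)q .
\]
Set $\mu=0$ and $\bB=0$ outside $\mathcal A$. Then
\begin{equation}\label{size}
\|\mu\|_2+\|\bB\|_\op\le C\sqrt{s/n},\qquad \|\bB\|\le Cs/\sqrt n .
\end{equation}
On $\mathcal A$, expansion of the inverses shows that $\mu$ and $\bB$ equal the corresponding blocks of $\bD_1-\bM_0^{-1}\bD_0\bM_0^{-1}$, up to remainders of operator norm at most $Cs/n$. These remainders have Frobenius norm at most $Cs^{3/2}/n$. The leading terms are averages of independent centered variables, so (\ref{HW}) gives, for fixed $u$ and symmetric $\bH$,
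\begin{equation}\label{lin}
\E(u^\top\mu)^4\le C\eta^4\|u\|_2^4,\qquad \E\{\tr(\bH\bB)\}^4\le C\eta^4\|\bH\|^4 .
\end{equation}
Let $L_{\mu,\bB}$ be the density of $\mathcal N(\mu,\bI+\bB)$ with respect to $F_1$. By Markov's inequality, it suffices to prove that $\E\langle h,L_{\mu,\bB}-1\rangle^2\le C\eta^2$.

\emph{The mean and the linear terms.} We have $L_{\mu,\bB}=L_{0,\bB}\,e^y$ with $y=\mu^\top(\bI+\bB)^{-1}(x-\mu/2)$. Hence
\[
L_{\mu,\bB}-L_{0,\bB}-\mu^\top x=L_{0,\bB}(e^y-1-\mu^\top x)+(L_{0,\bB}-1)\mu^\top x .
\]
By H\"older's inequality, Lemma~\ref{L1} and (\ref{size}), the $L_2(F_1)$-norm of this function is at most $C\|\mu\|_2(\|\mu\|_2+\|\bB\|)\le C\eta$. Next write
\[
L_{0,\bB}=1+\ell_\bB+R_\bB,\qquad \ell_\bB=(x^\top\bB x-\tr\bB)/2 .
\]
By Bessel's inequality, $\langle h,\mu^\top x+\ell_\bB\rangle=u^\top\mu+\tr(\bH\bB)$ for some nonrandom $u$ and $\bH$ of norm at most one. By (\ref{lin}), its second moment is at most $C\eta^2$.

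\emph{The remainder.} Let $\bB'$ be an independent copy of $\bB$. Gaussian integration gives
\[
\langle L_{0,\bB},L_{0,\bB'}\rangle=\det(\bI-\bB\bB')^{-1/2},\qquad
\langle L_{0,\bB},\ell_{\bB'}\rangle=\langle\ell_\bB,\ell_{\bB'}\rangle=\tfrac12\tr(\bB\bB').
\]
Since $\|\bB\|$ and $\|\bB'\|$ are small, the series for the log-determinant yields
\[
|\langle R_\bB,R_{\bB'}\rangle|=\big|\det(\bI-\bB\bB')^{-1/2}-1-\tfrac12\tr(\bB\bB')\big|\le C\big[\{\tr(\bB\bB')\}^2+\|\bB\bB'\|^2\big].
\]
Here $\|\bB\bB'\|^2\le\|\bB\|_\op^2\|\bB'\|^2\le Cs^3/n^2\le C\eta^2$. Applying (\ref{lin}) conditionally on $\bB'$ gives $\E\{\tr(\bB\bB')\}^4\le C\eta^4$. By the Cauchy--Schwarz inequality in $L_2(F_1\otimes F_1)$,
\[
\E\langle h,R_\bB\rangle^2=\big\langle h\otimes h,\ \E(R_\bB\otimes R_\bB)\big\rangle\le\big(\E\langle R_\bB,R_{\bB'}\rangle^2\big)^{1/2}\le C\eta^2 .\qedhere
\]
\end{proof}

\subsection*{S2. Proof of Theorem~\ref{T1}}

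Condition on the first parts. If $\hat t=0$, then $\hat d^-=0$ and $d\le e^2$, so both claims hold. Assume $\hat t>0$. Let $w_l=m_l-\hat g_l$, and let $S^*\in\mathcal S$ contain the active coordinates of $m_0$ and $m_1$. Then $\psi w_l$ is a function of $x_{S^*}$. With $v=\|\psi\|_{L_2(F)}$, and whenever $d<\infty$,
\begin{equation}\label{Lam2}
\Lambda=\hat t\,v+v^{-1}\Big(\int\psi w_1\,dF-\int\psi w_0\,dF\Big).
\end{equation}

Put $u=(\hat\theta_1-\hat\theta_0)/\hat t$. Since $|\psi(x)|\le C|u^\top x|$, we have $\|\psi\|_{L_8(F_l)}\le C$. On the set where both $|x^\top\hat\theta_l|\le R$, we have $|\psi(x)|\ge|u^\top x|\min_{[-R,R]}\dot g$. For a large constant $R$, this set carries at least half of $\int(u^\top x)^2dF\ge1/\kappa$. Hence $c\le v\le C$. In population $l$, both $Y-\hat g_l(X)$ and $w_l(X)$ have bounded fourth moments.

\emph{The second parts.} Apply Bernstein's inequality and (\ref{HW}) to a $1/2$-net of the Frobenius unit sphere, of size at most $5^{(4s+1)^2}$, and take a union bound over $S$. With probability at least $1-\alpha/8$,
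\begin{equation}\label{unif}
\max_{l,\ |S|\le4s}\|\hat\bM_{l,S}-\bM_{l,S}\|\le C\delta .
\end{equation}
We work on this event, on which $|\hat\tau-\tau(P)|\le C\delta$. If $\hat\tau>c_0/2$, claim (i) is trivial. For small $c$, this case does not occur under the assumption of (ii).

So assume $\hat\tau\le c_0/2$, which implies $\tau(P)\le c_0$. Lemma~\ref{L1} gives
\begin{equation}\label{w8}
\|\hat r_{l,S}-1\|_{L_8(F_l)}\le C\hat\tau\qquad(l=0,1;\ S\in\mathcal S).
\end{equation}
It also bounds the true density ratio on $S^*$ in $L_8(F_l)$. By H\"older's inequality, $d<\infty$ and $\|\psi w_l\|_{L_2(F_{1-l})}\le C$.

\emph{The third parts.} Given the first two parts, the quantities estimated in Step 3 are
\[
\gamma_l=\int\psi w_l\,dF_l,\qquad a_{l,S}=\int(\hat r_{l,S}-1)\psi w_l\,dF_l,\qquad b_{l,S}=\int(\hat r_{l,S}-1)\,dF_l .
\]
Define $\Gamma_{l,S}$ from them as in Step 3. After decreasing $c_0$, we have $|b_{l,S}|\le1/2$. By (\ref{w8}) and H\"older's inequality with exponents $(8,8,4)$, the variables entering the medians of means have standard deviation at most $C\hat\tau$.

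A median of $K$ block means from $N$ observations errs by at most $C\sqrt{K/N}$ standard deviations, with probability at least $1-e^{-K/8}$ (Lugosi and Mendelson, 2019). Choose $C_1$ large enough for a union bound over $\mathcal S$, and apply Chebyshev's inequality to $\hat\gamma_l$ and $\hat v^2$. With probability at least $1-\alpha/4$,
\begin{equation}\label{samp}
|\hat v-v|\le Cn^{-1/2},\qquad \max_{l,\ S\in\mathcal S}|\hat\Gamma_{l,S}-\Gamma_{l,S}|\le C(n^{-1/2}+\hat\tau\epsilon).
\end{equation}

\emph{Validity.} The ratio $(\gamma_l+a_{l,S^*})/(1+b_{l,S^*})$ is the one in Lemma~\ref{L2} with $h=\psi w_l$. Outside a further event of probability $\alpha/8$, it follows that
\[
\Big|\Gamma_{l,S^*}-\int\psi w_l\,dF\Big|\le C\eta\qquad(l=0,1).
\]
Since $s^{3/2}/n\le\delta\epsilon\le\hat\tau\epsilon$, relations (\ref{Lam2}) and (\ref{samp}) give
\[
|\hat\Lambda_{S^*}-\Lambda|\le C_2(n^{-1/2}+\hat\tau\epsilon).
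\]
This defines $C_2$. The exceptional events have total probability at most $\alpha/2$, and (i) follows from (\ref{Lam}) and (\ref{lcb}).

\emph{Accuracy.} For every $S\in\mathcal S$, (\ref{w8}) gives
\[
|\Gamma_{l,S}-\gamma_l|\le|a_{l,S}-b_{l,S}\gamma_l|\le C\hat\tau\|w_l\|_{L_2(F_l)}\le C\hat\tau e .
\]
Thus $|\Gamma_{l,S}-\Gamma_{l,S^*}|\le C\hat\tau e$, and on the same events
\[
(\hat d^-)^{1/2}\ge\Lambda-C\{n^{-1/2}+\hat\tau(\epsilon+e)\}.
\]
Claim (ii) is trivial if $d=0$. Otherwise, $m_1-m_0$ and $\hat t\psi$ are within $e$ of each other in $L_2(F)$, so their normalizations to unit length are within $2e/\sqrt d$. Hence $\Lambda\ge\sqrt d-2e^2/\sqrt d$. Finally, use $(\sqrt d-x)_+^2\ge d-2x\sqrt d$ and $\hat\tau\le\tau(P)+C\delta$. \qed

\subsection*{S3. Proofs of Theorem~\ref{T2} and the corollaries}

\emph{Upper bound.} Let $P\in\mathcal L(\tau)$, and let $z_l$ be the average of $X\{Y-m_l(X)\}$ over the first part of sample $l$. With probability at least $1-\alpha/2$, (\ref{unif}) holds for the first parts and Bernstein's inequality gives $\max_l\|z_l\|_\infty\le C\sqrt{\log p/n}$. Comparing the residual sums of squares at $\hat\theta_l$ and $\theta_l$ gives
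\[
(2\kappa)^{-1}\|\hat\theta_l-\theta_l\|_2^2\le2\sqrt{2s}\,\|z_l\|_\infty\|\hat\theta_l-\theta_l\|_2 ,
\]
so $e\le C\epsilon$. Put $R=n^{-1/2}+(\tau+\delta)\epsilon$, and note that $R\le C\epsilon$. By Theorem~\ref{T1}(ii), $\hat d^-\ge d-C\epsilon^2-C\sqrt d\,R$ with probability at least $1-\alpha$. Since $\sqrt d\le\sqrt\Delta+\sqrt{d-\Delta}$, this exceeds $\Delta$ once $d-\Delta\ge C'(\epsilon^2+\sqrt\Delta\,R)$. As $\Delta\le1$, this threshold has the order (\ref{rate}).

\medskip
\emph{Preliminaries for the lower bound.} We treat the four terms separately. For each, it suffices to find mixtures over $H_0$ and $H_1(\rho)$ within total variation distance $1/4<1-2\alpha$. A $\chi^2$-divergence of at most $1/4$ is enough for this. Parts (a) and (b) below are standard; see Verzelen (2012). Perturbing the covariate law and the regression function together, as in (d), follows an idea used by Robins et al.\ (2009) and Cai and Guo (2017).

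Let $k=\lfloor(s-1)/2\rfloor\ge s/4$. Write $X=(X_1,U,V)$, with $U\in\mathbb R^k$ and $V\in\mathbb R^q$, where $q=p-k-1\ge p/2$. Let $T,T'$ be independent uniform $k$-subsets of the coordinates of $V$, let $1_T$ be the indicator vector of $T$, and put $J=|T\cap T'|$. With $\beta'=\beta/(4+2\beta)$, we have $\PP(J\ge j)\le(k^2/q)^j\le p^{-2\beta'j}$. Hence, for any fixed $C$ and large $p$,
\begin{equation}\label{J}
\E\{(Cp^{\beta'})^J;\ J\ge1\}\le2Cp^{-\beta'} .
\end{equation}

Let $N\sim\mathcal N(0,\bI_q)$ and $Z\sim\mathcal N(0,1)$ be independent. For $\nu,a\in\mathbb R^q$ with $\|a\|_2\le1/2$, let $L_{a,\nu}$ be the density of
\[
\big(\nu+N,\ a^\top N+(1-\|a\|_2^2)^{1/2}Z\big)
\]
with respect to $\mathcal N(0,\bI_{q+1})$. Under the latter law,
\begin{equation}\label{cross}
\E(L_{a,\nu}L_{a',\nu'})=\frac1{1-a^\top a'}\exp\Big\{\nu^\top\nu'+\frac{(a^\top\nu')(\nu^\top a')}{1-a^\top a'}\Big\}.
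\end{equation}
To verify this, recall that $L\mapsto\E\{L(G)e^{\zeta^\top G-\zeta^\top\zeta/2}\}$, with $G$ standard normal, is an isometry into $L_2$ of the standard complex Gaussian law of $\zeta$ (Bargmann, 1961). With $\zeta=(z,z_0)$, it sends $L_{a,\nu}$ to $\exp\{(\nu+z_0a)^\top z\}$. In the inner product of two such functions, integration over $z$ gives $\exp\{(\nu+z_0a)^\top(\nu'+\bar z_0a')\}$. Integration over $z_0$ then gives (\ref{cross}).

Below, $c_*$ is a sufficiently small constant depending on $\beta$.

\medskip
\emph{(a) The term $\sqrt{\Delta/n}$.} Take standard normal covariates and errors, $m_0=0$ and $m_1=tx_1$. The values $t=\sqrt\Delta$ and $t=\sqrt\Delta+1/(3\sqrt n)$ give Kullback--Leibler divergence $1/18$, and hence total variation at most $1/6$. Thus $\rho^*\ge\frac23\sqrt{\Delta/n}$.

\medskip
\emph{(b) The term $\epsilon^2$.} Keep the null law of (a). Under the alternative, let
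\[
Y^{(0)}=a^\top V+(1-\lambda^2)^{1/2}Z,\qquad a=\lambda1_T/\sqrt k,\qquad \lambda=c_*\epsilon .
\]
These laws belong to $\mathcal L(0)$ and have $d=\Delta+\lambda^2$. By (\ref{cross}),
\[
\chi^2=\E(1-\lambda^2J/k)^{-n}-1\le\E\{e^{2n\lambda^2J/k};\ J\ge1\}.
\]
Since $2n\lambda^2/k\le8c_*^2\log p$, this is small by (\ref{J}). Thus $\rho^*\ge c_*^2\epsilon^2$.

\medskip
\emph{A family of misspecified nulls.} If $\Delta<\epsilon^2$, the remaining two terms are $O(\epsilon^2)$ and we are done. Assume $\Delta\ge\epsilon^2$. In both populations, let $(X_1,U,N,Z)$ be standard normal. In population $l$, put
\begin{equation}\label{fam}
V=l\nu+N,\qquad Y=ltX_1+a^\top N+(1-\|a\|_2^2)^{1/2}Z .
\end{equation}
Here $\nu$ is an affine function of $U$, and $a$ is a function of $(X_1,U)$ that is supported on $T$ and has $\|a\|_2\le1/2$. The covariates are Gaussian, $Y\sim\mathcal N(0,1+lt^2)$, and
\[
m_0=a^\top V,\qquad m_1=tX_1+a^\top(V-\nu).
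\]
Both functions depend on at most $2k+1\le s$ coordinates.

In (c) and (d) we will have $a^\top\nu=\omega\sgn(X_1)R(U)$, where $0\le R\le C$, $\E R\ge c$ and $0\le\omega\le c_*\epsilon\le c_*\sqrt\Delta$. Then, for an absolute constant $c_2>0$ and any $t\ge\sqrt\Delta$,
\[
d=\E(tX_1-a^\top\nu)^2\le t^2-2c_2t\omega+C\omega^2\le t^2-c_2t\omega\le(t-c_2\omega/2)^2 .
\]
Choose $t=\sqrt\Delta+c_2\omega/2$. The laws (\ref{fam}) then have $d\le\Delta$, whereas any law of the same form with $a=0$ is linear and has
\begin{equation}\label{gap}
d=t^2\ge\Delta+c_2\omega\sqrt\Delta .
\end{equation}

\medskip
\emph{(c) The term $\sqrt\Delta\,\tau\epsilon$.} Let every entry of $\nu$ equal $\tau/(10\sqrt s)$, and let $a=\lambda\sgn(X_1)1_T/\sqrt k$ with $\lambda=c_*\epsilon$. Since $\|\nu_S\|_2\le\tau/5$ for $|S|\le4s$, Condition~\ref{C1} holds and $\tau(P)\le\tau$. Here $R=1$ and $\omega=\lambda\tau\sqrt{k/s}/10$. The alternative has the same $\nu$ and $a=0$. After subtracting $\nu$ from $V$ in sample $1$, (\ref{cross}) and (\ref{J}) give
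\[
\chi^2=\E(1-\lambda^2J/k)^{-2n}-1\le Cp^{-\beta'} .
\]
By (\ref{gap}), $\rho^*\gtrsim\sqrt\Delta\,\tau\epsilon$.

\medskip
\emph{(d) The term $\sqrt\Delta\,\epsilon s/\sqrt n$.} Let $\bA$ be a $q\times k$ matrix whose rows outside $T$ vanish and whose other entries are independent and uniform on $\{\pm1/k\}$. Condition on $\|\bA\|_\op\le C_0/\sqrt k$. For an absolute constant $C_0$, this event has probability at least $1/2$. Note that $\|\bA\|=1$. Put
\[
\lambda^2=c_*\epsilon s/\sqrt n,\qquad \nu=\lambda\bA U,\qquad \iota=\mathbb I(\|U\|_2^2\le2k),\qquad a=\iota\sgn(X_1)\,\nu .
\]
Then $\|a\|_2\le\sqrt2C_0\lambda\le1/2$. The covariance matrix of $X^{(1)}$ is within $C\lambda$ of $\bI$ in operator norm, so Condition~\ref{C1} holds. Here $\omega=\lambda^2$ and $R=\iota\|\bA U\|_2^2\le2C_0^2$. By rotational symmetry, $\E R=\E(\iota\|U\|_2^2)/k\ge c$. The alternative has $a=\nu=0$, and so belongs to $\mathcal L(0)$.

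Let $\bA'$ be an independent copy of $\bA$, let $\bG=\bA^\top\bA'$, and put $y=\nu^\top\nu'=\lambda^2U^\top\bG U$. Then $|\iota y|\le1/4$. By (\ref{cross}), the product of the two likelihood ratios for one observation from population $l$ has conditional mean, given $(X_1,U)$,
\[
\frac1{1-\iota y}\exp\Big(\frac{ly}{1-\iota y}\Big)\le1+(\iota+l)y+Cy^2e^{2|y|}.
\]
Rotational symmetry gives $|\E\{(\iota+l)y\}|\le2\lambda^2|\tr\bG|$. Since $|y|\le C_0^2\lambda^2\|U\|_2^2/k$, we have $\E e^{4|y|}\le C$, and therefore
\[
\E(y^2e^{2|y|})\le C(\E y^4)^{1/2}\le C\lambda^4\{(\tr\bG)^2+\|\bG\|^2\}.
\]
Moreover $|\tr\bG|\le1$. Only the $J$ common rows contribute to $\bG$, so $\|\bG\|^2\le\|\bA\|_\op^2J/k\le C_0^2J/k^2$. Also $n\lambda^4/k^2\le C$. Multiplying over the $2n$ observations gives
\[
1+\chi^2\le\E\exp(Cn\lambda^2|\tr\bG|+CJ),
\]
with $C$ absolute. The integrand equals one when $J=0$.

Without the conditioning on operator norms, $k^2\tr\bG$ is a sum of $Jk$ independent signs, given $T$ and $T'$. The conditioning costs a factor of at most four. By Hoeffding's lemma,
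\[
\chi^2\le8\,\E\{\exp(Cn^2\lambda^4J/k^3+CJ);\ J\ge1\}.
\]
Since $n^2\lambda^4/k^3\le64c_*^2\log p$, (\ref{J}) gives $\chi^2\le Cp^{-\beta'}$. By (\ref{gap}), $\rho^*\gtrsim\sqrt\Delta\,\epsilon s/\sqrt n$. This proves Theorem~\ref{T2}.

\medskip
Corollary~\ref{Cor1} follows directly from (\ref{rate}). For Corollary~\ref{Cor2}, the assumptions imply that $p\to\infty$ and that $\Delta\ge\epsilon^2$ eventually. Let $P_n$ be the alternative in (c) if $\tau\ge s/\sqrt n$, and the alternative in (d) otherwise. By (\ref{gap}), $\sqrt n\{d(P_n)-\Delta\}\to\infty$. The corresponding null mixture has $\chi^2\le Cp^{-\beta'}\to0$. \qed

\subsection*{S4. Proofs of Theorem~\ref{T3}, Proposition~\ref{P1} and Remark~\ref{rem}}

All three proofs use the following construction.

\begin{lemma}\label{L3}
Let $\Delta,b\in(0,1]$, $\omega=b\sqrt\Delta/4$ and $t=\sqrt\Delta(1+b^2/32)$. In both populations, let $X_1$ be standard normal and independent of the other covariates. Let $h$ be a function of those other covariates with $|h|\le1$, $\E_0h=0$ and $\E_1h\ge b$. Let $Y^{(1)}=tX_1+Z$, with $Z$ an independent standard normal variable, and let $Y^{(0)}$ have conditional density
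\[
\varphi(y)\{1+\omega\sgn(yx_1)h(x)\}.
\]
Then $d\le\Delta$. If $h$ is replaced by zero, both regressions are linear and $d\ge\Delta+\Delta b^2/16$.
\end{lemma}

\begin{proof}
We have $m_0=\omega\sqrt{2/\pi}\,\sgn(x_1)h$. Since $\omega\le bt/4$,
\[
d\le t^2-\tfrac2\pi t\omega b+\omega^2\le t^2-t\omega b/4\le(t-\omega b/8)^2=\Delta .
\]
When $h=0$, we have $d=t^2$.
\end{proof}

\emph{Proof of Theorem~\ref{T3}.} We hide a function with vanishing low-order Hermite coefficients along an unknown direction, a device used by Diakonikolas et al.\ (2017). Here the direction depends on the covariates, and sample $1$ carries information about it.

Put $\lambda=\tau/3$, and fix an integer $j>\max(4,1/\beta)$. The function $e^{\lambda z}$ is not a polynomial. Hence there is a function $h_0$ on $\mathbb R$ with $|h_0|\le1$, $\E\{h_0(Z)Z^i\}=0$ for $0\le i<j$, and $2b:=\E h_0(Z+\lambda)>0$.

Let $k=\lfloor(s-1)/2\rfloor$, and let $U,V\in\mathbb R^k$ be disjoint blocks of covariates not containing $X_1$. Take $F_0=\mathcal N(0,\bI)$. Obtain $F_1$ from $F_0$ by adding $\lambda\bO U/\sqrt k$ to $V$, where $\bO$ is drawn from the Haar law on the orthogonal group. Then $\tau(P)\le\sqrt2\lambda+\lambda^2\le0.6\tau$, and Condition~\ref{C1}(i) holds. Put
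\[
h_\bO=h_0(V^\top\bO U/\|U\|_2).
\]
Then $\E_0h_\bO=0$, and $\E_1h_\bO=\E h_0(Z+\lambda\|U\|_2/\sqrt k)\ge b$ for large $n$. Apply Lemma~\ref{L3} with $h=h_\bO$ for the null and $h=0$ for the alternative, using the same prior on $\bO$ for both.

Sample $1$ has the same law under the two mixtures. Conditioning on it gives
\[
1+\chi^2=\E\{1+\omega^2\E_0(h_\bO h_{\bO'})\}^n,
\]
where $\bO$ and $\bO'$ are independent draws from the posterior given sample $1$. Under $F_0$ and given $U$, the two arguments of $h_0$ are standard normal with correlation $u^\top\bO^\top\bO'u$, where $u=U/\|U\|_2$. As a function on the unit sphere, this correlation is $2$-Lipschitz with mean $Q=\tr(\bO^\top\bO')/k$. The Hermite expansion and concentration on the sphere give
\[
|\E_0(h_\bO h_{\bO'})|\le\E_u|u^\top\bO^\top\bO'u|^j\le C_j(|Q|^j+k^{-j/2}).
\]

To bound $Q$, regard $\bO$ as the matrix that generated sample $1$. The likelihood ratio of the covariates of that sample, with respect to the standard normal law, has second moment $(1-2\lambda^2/k)^{-nk/2}\le e^n$. If those covariates are instead drawn from the standard normal law, and $\bO'$ is generated from them by the same rule, then $\bO'$ is independent of $\bO$. In that case $\PP(|Q|>x)\le2e^{-ck^2x^2}$, by concentration on each component of the orthogonal group (Meckes, 2019). By the Cauchy--Schwarz inequality, under the actual law,
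\[
\PP(|Q|>x)\le(2e^{\,n-ck^2x^2})^{1/2}.
\]
For $x=C\sqrt n/k=O(n^{-\beta})$ with $C$ large, this is at most $2e^{-2n}$. Therefore
\[
1+\chi^2\le\exp\{C_jn(x^j+k^{-j/2})\}+2^{n+1}e^{-2n}\longrightarrow1,
\]
by the choice of $j$. Thus $\liminf\rho^*\ge\Delta b^2/16$. \qed

\medskip
\emph{Proof of Proposition~\ref{P1}.} Let $\nu_1=0$ and $\nu_j=\tau/(10\sqrt s)$ for $j\ge2$. Put $b=\{2\Phi(\nu_2)-1\}^{s-1}$, and take $\omega$ and $t$ from Lemma~\ref{L3}. Simulate sample $1$ with $X\sim\mathcal N(\nu,\bI)$ and $Y=tX_1+Z$.

Index the coordinates of $\sigma$ by $2,\dots,p$. Given a parity example $(\sigma,y)$, keep $y$ with probability $2\omega$, and otherwise replace it by a uniform sign. With independent standard normal variables $Z_0,\dots,Z_p$, define an observation of sample $0$ by
\[
X_1=Z_1,\qquad X_j=\sigma_j|Z_j|\quad(j\ge2),\qquad Y=y\sgn(X_1)|Z_0| .
\]
If a parity is present, we obtain the null law of Lemma~\ref{L3} with $h=\prod_{j\in T}\sgn(x_j)$. Otherwise we obtain its linear alternative, which belongs to $\mathcal L(\tau)$. Take $\rho_0=\Delta b^2/16$, and declare a parity exactly when the test accepts. \qed

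\medskip
\emph{Proof of Remark~\ref{rem}.} Partition the $x_2$-axis into $2K$ intervals of equal standard normal probability, grouped into $K$ pairs. On each pair, let $h$ take the values $(1,-1)$ or $(-1,1)$, independently and with equal probability. Take $F_0=\mathcal N(0,\bI)$ and $dF_1=(1+bh)\,dF_0$, so that $\E_1h=b$. Compare the null law of Lemma~\ref{L3} with the alternative that has $h=0$ and $F_1=F_0$. The likelihood ratio, averaged over $h$, equals one unless two of the $2n$ observations fall in the same pair. The total variation distance is therefore at most $2n^2/K$. Let $K\to\infty$. \qed

\begin{thebibliography}{99}\small
\bibitem{a1} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14.
\bibitem{a2} Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24.
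\bibitem{a3} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{Proc. STOC}.
\bibitem{a4} B\"uhlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. \emph{Electron. J. Stat.} 9.
\bibitem{a5} Buja, A. et al. (2019). Models as approximations I: Consequences illustrated with linear regression. \emph{Statist. Sci.} 34.
\bibitem{a6} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Ann. Statist.} 45.
\bibitem{a7} Cai, T. T. and Guo, Z. (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. \emph{J. R. Stat. Soc. B} 82.
\bibitem{a8} D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221.
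\bibitem{a9} Dette, H., M\"ollenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem{a10} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
\bibitem{a11} Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. \emph{J. Amer. Statist. Assoc.} 114.
\bibitem{a12} Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
\bibitem{a13} Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\bibitem{a14} Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84.
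\bibitem{a15} Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.
\bibitem{a16} Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Found. Comput. Math.} 19.
\bibitem{a17} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem{a18} Munk, A. and Dette, H. (1998). Nonparametric comparison of several regression functions: Exact and asymptotic theory. \emph{Ann. Statist.} 26.
\bibitem{a19} Peng, Y., Huang, J., Tan, F. and Zhu, L. (2026). Adaptive two-sample testing for regression discrepancy and model misspecification in high dimensions. arXiv:2611.28892.
\bibitem{a20} Rakshit, P. et al. (2021). SIHR: Statistical inference in high-dimensional linear and logistic regression models. arXiv:2109.03365.
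\bibitem{a21} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.
\bibitem{a22} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\bibitem{a23} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.
\bibitem{a24} Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{a25} Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62.
\bibitem{a26} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{a27} Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6.
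\bibitem{a28} Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.
\end{thebibliography}

\end{document}
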